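\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Jl}{\underline J}
\newcommand{\Ju}{\overline J}

\title{\bf On Order-Optimal Jamming and the Area Under the Quantization Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies zero-delay transmission of a random vector over $k$ uses of an additive noise channel, against a jammer that observes the source. The transmitter and the jammer have average power budgets $P_T$ and $P_A$, and the transmitter shares a secret key with the receiver. Suppose that the channel noise is no stronger than the jammer, and that either $k$ is at least the source dimension or $P_A\ge P_T$. We determine the minimax mean squared error of every finite variance source up to universal constant factors. It is the error of the best fixed-rate vector quantizer, averaged over all rates between $0$ and $kP_T/P_A$ bits, where the codebook may depend on the source norm rounded up to a power of two. The constants do not depend on the distributions, the dimensions or the powers. The bounds are attained by a source-dependent pulse jammer and a layered hybrid digital-analog code. Under the same assumptions, we reduce the answer for log-concave sources to a formula in the covariance eigenvalues, and we find the worst-case loss of linear codes. It is logarithmic in the effective dimension for log-concave sources, Gaussian sources included, and linear in it for general sources.
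\end{abstract}

\section{Introduction}

How accurately a measurement can be conveyed, without delay, over a jammed link is a basic question for both communication and control. For a scalar Gaussian source and channel, the answer is a saddle point with a randomized linear code and Gaussian jamming \cite{basar83,basarwu}. Akyol, Rose and Ba\c{s}ar \cite{arb13} asked what happens for general sources. Their approach is to look for a jamming density that makes linear mappings optimal. They named two directions for further work: sources for which no such density exists, and vector sources and channels.

We address both directions by asking for the value of the game up to universal constants, instead of an exact saddle point. At this resolution, one formula covers all sources. Except in the first item below, we assume that the channel noise is no stronger than the jammer, and that either there is no bandwidth compression or the jammer is at least as strong as the transmitter. Our results are as follows.
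\begin{itemize}
\item For every scalar source, sent over one channel use with no noise other than jamming, the randomized linear code is within a factor $9/4$ of optimal. This factor cannot be lowered below $2$.
\item For every finite variance source, in any dimension, the value of the game is within universal constant factors of
\[
\frac1S\int_0^S Q(R)\,dR,\qquad S=\frac{kP_T}{P_A},
\]
where $Q(R)$ is the error of the best gain-adaptive quantizer with $R$ bits. We construct strategies that attain this order for both players.
\item For log-concave sources with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the value has order $\sum_j\lambda_j\min\{1,j/S\}$. No source with the same covariance is worse by more than a constant factor.
\item Let $d\ge1$ be the smaller of the source dimension and $\lfloor S\rfloor$. In the worst case, linear codes lose a factor of order $\log(1+d)$ on log-concave sources, and of order $d$ on general sources. The first loss already occurs for a Gaussian source.
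\end{itemize}

Section II defines the problem and Section III reviews earlier work. Section IV gives a simple lower bound and the scalar result. The main result is proved in Section V, and its implications are derived in Section VI. Section VII shows that the assumptions cannot be dropped, and Section VIII concludes.

\section{Problem Definition}

Let $\mathcal H$ be a real separable Hilbert space of dimension $m\le\infty$. We write $|\cdot|$ for the Hilbert or Euclidean norm, $B(x,r)$ for the closed ball, and $a\wedge b$ for the minimum. The vector $G$ is standard Gaussian in $\R^k$ and independent of everything else. Logarithms and mutual informations are natural, while quantizer rates are in bits. The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. All mappings are Borel measurable.

The source $X\in\mathcal H$ has zero mean and $0<\sigma_X^2=\E|X|^2<\infty$. Its covariance has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_j=0$ for $j>m$. Coordinates of $X$ always refer to a corresponding orthonormal eigenbasis $(e_j)$.

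The transmitter and the receiver share a random key $K$, whose distribution is part of their design. The transmitter sends $Y=g_T(X,K)\in\R^k$. The jammer observes $X$, but not $K$, and generates $Z\in\R^k$ from a conditional distribution $g_A(\cdot|X)$. The receiver observes
\[
U=Y+Z+N
\]
and outputs $\hat X=h(U,K)$. The noise $N$ has zero mean and $\sigma_N^2=\E|N|^2<\infty$, and is otherwise arbitrary. The variables $(X,Z)$, $K$ and $N$ are mutually independent. The constraints are
\[
\E|Y|^2\le P_T,\qquad \E|Z|^2\le P_A,
\]
with $P_T,P_A>0$, and the cost is $J(g_T,g_A,h)=\E|X-\hat X|^2$. The lower and upper values of the game are
\[
\Jl=\sup_{g_A}\inf_{g_T,h}J\ \le\ \Ju=\inf_{g_T,h}\sup_{g_A}J .
\]
The game of \cite{arb13} is the case $m=k=1$. The signal-to-jamming ratio, including the spreading gain, is
\[
S\triangleq kP_T/P_A .
\]

We next define the quantization curve. Let $\mathbb D=\{0\}\cup\{2^j:j\in\mathbb Z\}$. The \emph{gain} $b(x)$ is the smallest element of $\mathbb D$ that is at least $|x|$, so $|x|\le b(x)\le2|x|$. A \emph{gain-adaptive codebook of rate $R$} is a family $(T^b)_{b\in\mathbb D}$ of subsets of $\mathcal H$, each of which contains $0$ and has at most $2^R$ points. Define
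\begin{equation}\label{gamma}
Q(R)\triangleq\inf\E\,\mathrm{dist}\big(X,T^{b(X)}\big)^2,\qquad
\Gamma(S)\triangleq\frac1S\int_0^SQ(R)\,dR,
\end{equation}
where the infimum is over such codebooks. The function $Q$ is nonincreasing and equals $\sigma_X^2$ on $[0,1)$. Hence
\begin{equation}\label{trivial}
\sigma_X^2\,(1\wedge S^{-1})\le\Gamma(S)\le\sigma_X^2 .
\end{equation}

\section{Prior Work}

The problem is related to jamming games, to source-channel coding with an unknown noise level, and to the geometry of measures. We review these in turn.

\subsection{Jamming Problem}

\begin{theorem}[\cite{basar83,basarwu}]
Let $m=k=1$, and let $X$ and $N$ be Gaussian. A linear code with a random sign, together with independent Gaussian jamming, is a saddle point. Its cost is
\[
D_L=\frac{\sigma_X^2(P_A+\sigma_N^2)}{P_T+P_A+\sigma_N^2}.
\]
\end{theorem}

The same code guarantees $\Ju\le D_L$ for every scalar source and noise \cite{arb13}. In \cite{arb13}, which builds on \cite{avrr}, it is asserted that $D_L$ is the value whenever an independent $Z$ satisfies the matching condition
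\[
F_Z(\omega)F_N(\omega)=F_X^{\beta}\big(\omega\sqrt{P_T}/\sigma_X\big),\qquad\beta=(P_A+\sigma_N^2)/P_T,
\]
on the characteristic functions. Linear solutions for vectors were proposed in \cite{ar13}; see also \cite{arb15}.

\begin{remark}
Matching makes the linear encoder and decoder optimal for each other, but it does not make them jointly optimal. Let $X$ and $N$ be uniform on $\{-1,1\}$ and let $P_T=P_A=1$. The matching $Z$ is uniform on $\{-1,1\}$. Then $Z+N$ is an even integer, so $Y=X/2$ is decoded without error, although $D_L=2/3$. We therefore make no use of the matching condition.
\end{remark}

We will need the standard linear code with unequal power allocation \cite{leepet}, combined with a random rotation. Let $\kappa_j\ge0$ vanish for $j>k$ and satisfy $\sum_j\kappa_j\le S$. Scale the $j$th source coordinate to power $\kappa_jP_A/k$, omitting those with $\lambda_j=0$. Then apply a Haar distributed orthogonal $k\times k$ matrix, which serves as the key. After the receiver undoes the rotation, the disturbance has zero mean given $X$, and its variance per coordinate is at most $(P_A+\sigma_N^2)/k$. If $\sigma_N^2\le P_A$, a linear receiver thus achieves, against every jammer,
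\begin{equation}\label{linear}
J\le\sum_j\frac{\lambda_j}{1+\kappa_j/2}.
\end{equation}

That an average power constraint lets the jammer profit from rare strong pulses is classical for digital messages \cite{simon,hn}. Asymptotic minimax theorems for source-channel coding over jammed discrete channels are given in \cite{vora}.

\subsection{Coding with an Unknown Noise Level}

A pulse jammer presents the code with many noise levels at once, as a broadcast channel does. For memoryless Gaussian sources and long blocks, hybrid digital-analog codes for this setting were developed in \cite{mp}. Converses based on auxiliary random variables were developed in \cite{rfz,tds}. Tian, Diggavi and Shamai \cite{tds} approximate the distortion region within a factor that depends on the number of receivers or on the range of distortions. Layered codes under an energy constraint are studied in \cite{lk}, and robust codes for a single scalar sample in \cite{tk,mm}.

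We borrow the layered hybrid architecture and the chain of auxiliary variables from these works. Our setting adds three difficulties: the source is arbitrary, only one realization is coded, and the noise level may depend on that realization.

\subsection{Geometry of Measures}

Our proof uses sums of logarithms of small ball probabilities, and codebooks of sizes $2^{2^n}$. Both devices come from the theory of majorizing measures and generic chaining \cite{tal}. Information-theoretic treatments of that theory appear in \cite{cr,liu,zadik}, and the link between small balls and random codebooks is studied in \cite{dl}. No theorem from these works is needed here.

In Section VI only, we use two facts about log-concave vectors. A vector in $\mathcal H$ is called log-concave if all its finite dimensional marginals are.

\begin{theorem}[\cite{borell}; \cite{kl}, building on \cite{guan}]\label{lc}
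(a) A log-concave vector satisfies $\E|X|^4\le C(\E|X|^2)^2$.
(b) A log-concave density on $\R^D$ with covariance $\Sigma$ is bounded by $C^D/\sqrt{\det\Sigma}$.
\end{theorem}

\section{A Simple Lower Bound Based on Source Pairs}

The following two-point argument gives a jammer that works for every source. It draws a second source sample and tries to hide which of the two was sent.

\begin{lemma}\label{pair}
Let $\xi\in\R^k$ be a random vector such that, for all $y$, the total variation distance between $\xi$ and $\xi+y$ is at most $\alpha|y|$. Let the jammer draw $\xi$ and a copy $X'$ of $X$, independently of each other and of $X$. For $t>0$, let it send
\[
Z=t\sqrt{P_T}\,|X-X'|\,\xi/\sigma_X
\]
with probability $q$, and $Z=0$ otherwise. Its power is $2qt^2P_T\E|\xi|^2$, and every code has
\[
J\ge\frac{q\sigma_X^2}{2}\Big(1-\frac\alpha t\Big).
\]
\end{lemma}

\begin{proof}
The power follows from $\E|X-X'|^2=2\sigma_X^2$. Condition on $K$, on $N$, on the jammer being active, and on the unordered pair $\{X,X'\}=\{x,x'\}$, with $x\ne x'$. Then $X$ is equally likely to be $x$ or $x'$. The total variation distance $\tau$ between the two resulting laws of $U$ satisfies
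\[
\tau\le\frac{\alpha\sigma_X|g_T(x,K)-g_T(x',K)|}{t\sqrt{P_T}\,|x-x'|}.
\]
Since $|x-\hat x|^2+|x'-\hat x|^2\ge|x-x'|^2/2$, the conditional error is at least $(1-\tau)|x-x'|^2/4$. Now average, and apply the Cauchy--Schwarz inequality with $\E|g_T(X,K)-g_T(X',K)|^2\le2P_T$.
\end{proof}

Take $\xi=G$, $\alpha=1/\sqrt{2\pi}$, $t=1/\sqrt2$ and $q=1\wedge S^{-1}$. The power is $qkP_T\le P_A$. Therefore, for all sources and channels,
\begin{equation}\label{pairbound}
\Jl\ge\tfrac15\,\sigma_X^2\,(1\wedge S^{-1}).
\end{equation}
In the scalar case, uniform noise gives a better constant.

\begin{theorem}\label{scalar}
Let $m=k=1$ and $N=0$. For every source and all powers,
\[
\tfrac49D_L\le\Jl\le\Ju\le D_L .
\]
The constant $4/9$ cannot be replaced by a number larger than $1/2$.
\end{theorem}

\begin{proof}
Here $\beta=P_A/P_T$ and $D_L=\sigma_X^2\beta/(1+\beta)$. A random sign makes the jamming uncorrelated with the source, which gives $\Ju\le D_L$.

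Apply Lemma \ref{pair} with $\xi$ uniform on $[-1,1]$, so that $\alpha=1/2$ and $\E\xi^2=1/3$. If $\beta\le3/8$, the choice $t=3/4$, $q=8\beta/3$ gives $J\ge4\beta\sigma_X^2/9$. If $\beta>3/8$, take $q=1$ and $t=\sqrt{3\beta/2}>3/4$, which gives $J\ge\sigma_X^2(2t-1)/(4t)$. This is at least $4D_L/9$ exactly when $4t^3-18t^2+54t-27\ge0$. The cubic is increasing and is positive at $t=3/4$.

Finally, let $X$ be uniform on $\{-1,1\}$. Send $Y=\gamma\sqrt{P_T}X$ with a random sign $\gamma$, and decode by clipping $\gamma U/\sqrt{P_T}$ to $[-1,1]$. Given $(X,Z)$, the squared error is zero for one value of $\gamma$ and at most $Z^2/P_T$ for the other. Hence $\Ju\le\beta/2=(1+\beta)D_L/2$. Let $\beta\to0$.
\end{proof}

\section{Main Result}

\noindent{\bf Assumption}: $\sigma_N^2\le P_A$, and either $k\ge m$ or $P_A\ge P_T$.
\medskip

The first alternative covers matched and expanded bandwidth at all powers. The second is the usual spread spectrum situation, and it allows infinite dimensional sources.

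\begin{theorem}\label{main}
There are universal constants $c,C>0$ such that, under the Assumption, every source of finite variance admits a jammer $g_A^*$ and a code $(g_T^*,h^*)$ with
\begin{align}
J(g_T,g_A^*,h)&\ge c\,\Gamma(S)\quad\text{for every code }(g_T,h),\label{low}\\
J(g_T^*,g_A,h^*)&\le C\,\Gamma(S)\quad\text{for every jammer }g_A.\label{up}
\end{align}
In particular,
\[
\Jl\asymp\Ju\asymp\frac1S\int_0^SQ(R)\,dR .
\]
The bound (\ref{low}) holds without the Assumption.
\end{theorem}

We prove (\ref{low}) and (\ref{up}) in the next two subsections, and abbreviate $\Gamma(S)$ to $\Gamma$.

\subsection{The Jammer}

Let $P$ be a probability measure on the unit ball of $\mathcal H$. For $x$ in that ball and $i\ge0$, define
\[
p_i(x)=P\big(B(x,2^{-i})\big),\qquad
\ell_i(x)=S\wedge\log\frac1{p_i(x)},\qquad
\omega_i(x)=\ell_i(x)-\ell_{i-1}(x),
\]
with $\ell_{-1}=0$. By separability, all $p_i$ are positive $P$-almost everywhere. Put
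\[
F(P)=\sum_{i\ge0}4^{-i}\int\ell_i\,dP .
\]
Then
\begin{equation}\label{weights}
0\le\omega_i\le\ell_i,\qquad\sum_{i\ge0}\omega_i\le S,\qquad\sum_{i\ge0}4^{-i}\int\omega_i\,dP=\tfrac34F(P).
\end{equation}
For each gain $b>0$ of positive probability, let $P_b$ be the law of $X/b$ given $b(X)=b$. Define the finite quantity
\[
\bar F=\sum_{b>0}\mathbb P\big(b(X)=b\big)\,b^2F(P_b).
\]
We first show that $\bar F$ controls the area under the quantization curve.

\begin{lemma}\label{area}
$S\Gamma\le6\bar F+16\sigma_X^2$.
\end{lemma}

\begin{proof}
Fix $b$ and put $P=P_b$. Form a random codebook from $0$ and $M=\lfloor2^R\rfloor-1$ independent samples of $P$. Let $\delta_R(x)\le1$ be the distance from $x$ to this codebook. Then
\[
\E\,\delta_R(x)^2\le\sum_{i\ge0}4^{-i}\,\mathbb P\big(\delta_R(x)>2^{-i-1}\big)\le\sum_{i\ge0}4^{-i}e^{-Mp_{i+1}(x)} .
\]
If $0<p\le1$ and $R=\log_2(1/p)+2+u$ with $u\ge0$, then $Mp\ge2^{R-1}p\ge u$. Consequently
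\[
\int_0^Se^{-Mp_{i+1}(x)}\,dR\le\frac{\ell_{i+1}(x)}{\log2}+3 .
\]
Summing over $i$ and integrating over $x$ gives at most $4F(P)/\log2+4\le6F(P)+4$. Scale each codebook by $b$, average over the gain, and use $\E\,b(X)^2\le4\sigma_X^2$.
\end{proof}

The next lemma is the core of the converse. It shows that the energy costs of accuracy at different noise levels add up, for every code.

\begin{lemma}\label{multi}
Let $X$ have law $P$ on the unit ball, and let $\theta>0$. For $g:\mathcal H\to\R^k$ and $h:\R^k\to\mathcal H$, put $Y_i=g(X)+\sqrt\theta\,2^{-i}G$. Then
\[
16\sum_{i\ge0}\E\big\{\omega_i(X)|X-h(Y_i)|^2\big\}\ge\frac{F(P)}2-2-\frac5{2\theta}\E|g(X)|^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $\E|g(X)|^2<\infty$. Let $\tilde X_1,\tilde X_2,\dots$ be independent samples of $P$, independent of $(X,G)$. For $i\ge0$, let
\[
W_i=\min\{w\ge1:|\tilde X_w-X|\le2^{-i-3}\},\qquad V_i=(W_{i-5},W_{i-10},\dots),
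\]
where $V_i$ lists the $\lfloor i/5\rfloor$ terms with nonnegative index. Given $X=x$, the variable $W_i$ is geometric with mean $1/p_{i+3}(x)$. By Jensen's inequality,
\begin{equation}\label{geom}
\E\{S\wedge\log W_i\}\le\E\,\ell_{i+3}(X).
\end{equation}
Now fix the samples, so that $W_i$ and $V_i$ are discrete functions of $X$. Let $\pi_i$ be the probability mass function of $V_i$, and put
\[
I_i=I(W_i;Y_i|V_i),\qquad\Delta_i=\E\Big\{S\wedge\log\frac1{\pi_i(V_i)}\Big\}.
\]

\emph{Step 1: the noise levels share one power budget.} Let $v_i=\theta4^{-i}$ and $\Phi_i=2v_iI(X;Y_i|V_i)$. The Gaussian capacity bound gives $0\le\Phi_i\le\E|g(X)|^2$. Given $X$, the average of $4^5$ independent copies of $Y_i$ is distributed as $Y_{i+5}$. By data processing and subadditivity over conditionally independent outputs,
\[
I(X;Y_{i+5}|V_{i+5})\le4^5I(X;Y_i|V_{i+5}).
\]
Since $V_{i+5}=(W_i,V_i)$, the chain rule gives
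\[
2v_iI_i=\Phi_i-2v_iI(X;Y_i|V_{i+5})\le\Phi_i-\Phi_{i+5}.
\]
The sum over $i$ telescopes to at most $\Phi_0+\dots+\Phi_4$. Hence
\begin{equation}\label{budget}
\sum_{i\ge0}4^{-i}I_i\le\frac5{2\theta}\E|g(X)|^2 .
\end{equation}

\emph{Step 2: accuracy requires information.} Let $\rho=2^{-i-2}$ and $\hat X=h(Y_i)$. Condition on $V_i=v$, and let $\mu$ be the conditional law of $X$. Note that $\mu\le P/\pi_i(v)$. Define the bounded nonnegative function
\[
f(w,\hat x)=\mathbf 1\{|\tilde X_w-\hat x|\le\tfrac32\rho\}\Big(S\wedge\log\frac1{\mu(B(\hat x,2\rho))}\Big).
\]
We always have $|\tilde X_{W_i}-X|\le\rho/2$. Thus, for fixed $\hat x$, the indicator in $f(W_i,\hat x)$ vanishes unless $X\in B(\hat x,2\rho)$. It follows that $\E\{e^{f(W_i,\hat x)}|V_i=v\}\le2$ for every $\hat x$. The Donsker--Varadhan inequality, applied to the joint law and the product of its marginals, yields
\[
I(W_i;Y_i|V_i=v)\ge\E\{f(W_i,\hat X)|V_i=v\}-\log2 .
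\]
If $|X-\hat X|\le\rho$, the indicator equals one, and $B(\hat X,2\rho)\subset B(X,2^{-i})$. In that case $\mu(B(\hat X,2\rho))\le p_i(X)/\pi_i(v)$. The map $a\mapsto S\wedge a$ is increasing and subadditive on $[0,\infty)$, and $\omega_i\le\ell_i$. Therefore, in all cases,
\[
f(W_i,\hat X)\ge\omega_i(X)\mathbf 1\{|X-\hat X|\le\rho\}-\Big(S\wedge\log\frac1{\pi_i(v)}\Big).
\]
The last indicator is at least $1-|X-\hat X|^2/\rho^2$. Averaging over $v$, we obtain
\begin{equation}\label{info}
I_i\ge\E\,\omega_i(X)-16\cdot4^i\,\E\big\{\omega_i(X)|X-h(Y_i)|^2\big\}-\Delta_i-\log2 .
\end{equation}

\emph{Step 3: the conditioning costs little.} For a list $v$ of $\lfloor i/5\rfloor$ positive integers, let $\nu(v)$ be the product of $1/(2w^2)$ over its entries $w$. Then $\sum_v\nu(v)\le1$, and
\[
\log\frac1{\pi_i(V_i)}\le\log\frac1{\nu(V_i)}+\log\Big(1+\frac{\nu(V_i)}{\pi_i(V_i)}\Big).
\]
The last term has mean at most $\log2$, by Jensen's inequality. Use subadditivity again, average over the samples, and apply (\ref{geom}). This gives
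\[
\E\Delta_i\le2\sum_{u=1}^{\lfloor i/5\rfloor}\E\,\ell_{i-5u+3}(X)+\Big(\frac i5+1\Big)\log2 .
\]
Hence
\begin{equation}\label{cheap}
\sum_{i\ge0}4^{-i}(\E\Delta_i+\log2)\le2\cdot4^3\sum_{u\ge1}4^{-5u}F(P)+\Big(\frac4{45}+\frac83\Big)\log2\le\frac{F(P)}4+2 .
\end{equation}

Multiply (\ref{info}) by $4^{-i}$, sum over $i$, and average over the samples. The lemma follows from (\ref{weights}), (\ref{budget}) and (\ref{cheap}).
\end{proof}

\begin{proof}[Proof of (\ref{low})]
If $\bar F<64\sigma_X^2$, then Lemma \ref{area} and (\ref{trivial}) give $\Gamma\le400\sigma_X^2(1\wedge S^{-1})$. The jammer used for (\ref{pairbound}) then forces $J\ge\Gamma/2000$.

Suppose that $\bar F\ge64\sigma_X^2$, and put $\theta=32P_T/(3\bar F)$. On observing $x$ with gain $b>0$, the jammer computes the weights $\omega_i$ of $P_b$ and sends
\begin{equation}\label{jammer}
Z=\sqrt\theta\,b\,2^{-i}G\quad\text{with probability }\frac{\omega_i(x/b)}{8S},\qquad i\ge0 .
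\end{equation}
Otherwise it is silent. By (\ref{weights}), these probabilities sum to at most $1/8$, and the power is $3k\theta\bar F/(32S)=P_A$.

Fix any code, and condition on $K$, $N$ and $b(X)=b$. Apply Lemma \ref{multi} to $P_b$, with the mappings $x\mapsto g_T(bx,K)/b$ and $y\mapsto h(by+N,K)/b$. Multiplying by $b^2$ and averaging gives
\[
128\,S\,J\ge\frac{\bar F}2-8\sigma_X^2-\frac{5P_T}{2\theta}\ge\Big(\frac12-\frac18-\frac{15}{64}\Big)\bar F\ge\frac{\bar F}8 .
\]
Lemma \ref{area} gives $S\Gamma\le25\bar F/4$, so $J\ge\Gamma/6400$.
\end{proof}

\begin{remark}
The jammer (\ref{jammer}) can be described as follows. With probability $1/8$, it draws $R$ uniformly from $[0,S]$. It finds the largest radius $b2^{-i}$, if there is one, at which the ball around the observed source has probability at most $e^{-R}$ given the gain. It then emits white Gaussian noise with standard deviation proportional to that radius.
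\end{remark}

\subsection{The Transmitter and the Receiver}

Let $d=m\wedge\lfloor S\rfloor$. The Assumption gives $d\le k$. We call the code \emph{hybrid} if $d=m$ and \emph{digital} if $d<m$.

First suppose that $d\le3$. In the digital case $S<4$, and $\hat X=0$ gives $J=\sigma_X^2\le4\Gamma$. In the hybrid case, (\ref{linear}) with $\kappa_j=S/m$ for $j\le m$ gives $J\le6\sigma_X^2/S\le6\Gamma$. From now on let $d\ge4$, and define $L\ge0$ by $2^{L+2}\le d<2^{L+3}$.

\emph{Blocks.} For $0\le n\le L$, reserve a block of $d_n=2^n+1$ coordinates of $\R^d$. We take the blocks disjoint, which is possible because $\sum_nd_n\le2^{L+2}$. Write $y_n$ for the $n$th block of $y\in\R^d$, and define the norm
\[
\|y\|=\max\Big\{\frac{|y|}{\sqrt d},\ \max_{0\le n\le L}\frac{|y_n|}{\sqrt{d_n}}\Big\}.
\]

\emph{Quantizers.} For $1\le n\le L$, choose a gain-adaptive codebook $(T_n^b)$ of rate $2^n$ with error at most $Q(2^n)+4^{-n}\sigma_X^2$. Let $t_n(x)$ be a nearest point to $x$ in $T_n^{b(x)}$, with ties broken in a fixed order. Put $t_0(x)=0$, $r_n(x)=|x-t_n(x)|$ and $r_{-1}(x)=|x|$. Then $r_n(x)\le|x|$. Since $2^nQ(2^n)\le2\int_{2^{n-1}}^{2^n}Q$,
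\begin{equation}\label{sum}
\sum_{n=0}^L2^n\,\E\,r_n(X)^2\le2\sigma_X^2+2\int_1^{2^L}Q(R)\,dR\le2S\Gamma .
\end{equation}
By a volume argument, the unit ball of $\R^{2^n}$ contains $2^{2^n}$ points at mutual distance at least $1/2$. For each $b$, use this one set of points to give distinct labels to the elements of $T_n^b$. Let $c_n(x)$ be the label of $t_n(x)$, for $n\ge1$.

\emph{Analog part.} In the digital case, put $w(x)=0$ and $r(x)=r_L(x)$. In the hybrid case, identify $\mathcal H$ with $\R^d$, and put $r(x)=0$ and
\[
w(x)=\sqrt d\,\Psi\,\mathrm{diag}(\gamma)\big(x-t_L(x)\big).
\]
Here $\gamma$ is a vector of independent uniform signs, which is part of the key. The matrix $\Psi$ is orthogonal with entries bounded by $\sqrt{2/d}$ in absolute value, for example the discrete Hartley matrix. Over the signs, each coordinate of $w(x)$ has second moment at most $2r_L(x)^2$ and fourth moment at most $12r_L(x)^4$.

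\emph{Digital part.} For $0\le n\le L$, let $a_n(x)$ be the smallest element of $\mathbb D$ such that
\begin{equation}\label{amp}
a_n(x)\ge\max\big\{r_{n-1}(x),\ 8|w_n(x)|/\sqrt{d_n}\big\}.
\end{equation}
Block $0$ conveys the gain. Its label is $c_0(x)=a_0(x)/b(x)\in\{1,2,4,\dots\}$, with $c_0(0)=1$. Let $s(x)\in\R^d$ vanish outside the blocks, and define
\[
s_n(x)=\sqrt{d_n}\,a_n(x)\,\big(1,c_n(x)\big),\qquad\phi(x)=s(x)+w(x).
\]
By (\ref{amp}), each layer is as strong as the error it is meant to remove. It also dominates the analog signal superposed on it, for every value of the key.

\begin{lemma}\label{embed}
We have $\E|\phi(X)|^2\le C_1S\Gamma$ for a universal constant $C_1$. Moreover, for every value of $\gamma$ and all $x,x'\in\mathcal H$,
\begin{equation}\label{colip}
|x-x'|\le8\|\phi(x)-\phi(x')\|+r(x)+r(x').
\end{equation}
\end{lemma}

\begin{proof}
Each $a_n$ is at most twice the right side of (\ref{amp}), and $\phi(0)=0$. Fix $x\ne0$ and average over the signs. The moment bounds on $w$ give
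\[
\E|s_0|^2\le\frac{4\E a_0^4}{b(x)^2}\le C|x|^2,\qquad
\E|s_n|^2\le2d_n\E a_n^2\le Cd_n(r_{n-1}^2+r_L^2)\quad(n\ge1).
\]
Also $|w|^2\le dr_L^2\le2^{L+3}r_L^2$. Thus $\E|\phi(x)|^2\le C\sum_{n=0}^L2^nr_n(x)^2$, and (\ref{sum}) gives the first claim.

For the second claim, let $x\ne x'$, and mark the quantities that belong to $x'$ with a prime. We first show by induction that
\begin{equation}\label{induct}
s_j=s_j'\ \text{ for all }j\le n\quad\Longrightarrow\quad b=b'\ \text{ and }\ t_n=t_n' .
\end{equation}
If $s_0=s_0'$, then $a_0=a_0'$. This value is positive, since one of $x,x'$ is nonzero. Hence both are nonzero, $c_0=c_0'$ and $b=b'$. Next suppose that $t_{n-1}=t_{n-1}'$ and $s_n=s_n'$. Then $a_n=a_n'$, and this value is positive because $|x-x'|\le r_{n-1}+r_{n-1}'\le2a_n$. So the labels agree, and $t_n=t_n'$. This proves (\ref{induct}).

If $s=s'$, then $t_L=t_L'$. In the digital case, this gives $|x-x'|\le r(x)+r(x')$. In the hybrid case, it gives $|\phi-\phi'|=|w-w'|=\sqrt d\,|x-x'|$. In both cases (\ref{colip}) holds.

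Otherwise, let $n$ be the first index with $s_n\ne s_n'$, and put $a=\max\{a_n,a_n'\}$. By (\ref{induct}), or directly if $n=0$,
\[
|x-x'|\le r_{n-1}+r_{n-1}'\le2a .
\]
Distinct elements of $\mathbb D$ differ by at least half of the larger one, and distinct labels differ by at least $1/2$. Therefore $|s_n-s_n'|\ge\sqrt{d_n}\,a/2$. By (\ref{amp}), $|w_n-w_n'|\le\sqrt{d_n}\,a/4$. It follows that $\|\phi-\phi'\|\ge a/4\ge|x-x'|/8$.
\end{proof}

\begin{proof}[Proof of (\ref{up})]
Add to the key an independent Haar distributed orthogonal $k\times k$ matrix $O$. The transmitter pads $\phi(X)$ with zeros and sends
\[
Y=\alpha_T\,O\big(\phi(X),0\big),\qquad\alpha_T^2=\frac{P_T}{C_1S\Gamma}.
\]
This meets the power constraint, by Lemma \ref{embed}. The first $d$ coordinates of $O^{\mathsf T}U/\alpha_T$ form the vector
\[
u=\phi(X)+\zeta,\qquad\zeta=|Z+N|\,\Theta/\alpha_T .
\]
Here $\Theta$ consists of the first $d$ coordinates of a uniform point on the unit sphere of $\R^k$. It is independent of $(X,Z,N,\gamma)$, whatever the jammer does.

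The sum of squares of $D$ coordinates of such a point has mean $D/k$ and variance $2D(k-D)/(k^2(k+2))$. Hence $k\|\Theta\|^2$ is a maximum of variables with mean $1$, whose variances sum to at most $2/d+\sum_n2/d_n\le4$. Bounding the largest deviation by the root of the sum of squared deviations gives $\E\{k\|\Theta\|^2\}\le3$. Since $\E|Z+N|^2\le2P_A$,
\begin{equation}\label{noise}
\E\|\zeta\|^2\le\frac{6P_A}{k\alpha_T^2}=6C_1\Gamma .
\end{equation}

The receiver outputs a point $\hat X$ that minimizes $8\|u-\phi(x)\|+r(x)$ over $x$ to within $\sqrt\Gamma$. This can be done measurably. For each of the finitely many $\gamma$, fix a sequence of points whose images under $(\phi,r)$ are dense in the range of that map, and take the first suitable one. By (\ref{colip}),
\[
|X-\hat X|\le\big(8\|u-\phi(X)\|+r(X)\big)+\big(8\|u-\phi(\hat X)\|+r(\hat X)\big)\le16\|\zeta\|+2r(X)+\sqrt\Gamma .
\]
In the hybrid case $r=0$. In the digital case $S<2^{L+3}$, so (\ref{sum}) gives $\E\,r(X)^2\le16\Gamma$. Together with (\ref{noise}), this gives $J\le C\Gamma$ and completes the proof of Theorem \ref{main}.
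\end{proof}

\begin{remark}
In contrast to the scalar Gaussian game, the jammer cannot in general ignore the source. Let $m=1$ and $N=0$. Let $X=\pm p^{-1/2}$ with probability $p/2$ each, and $X=0$ otherwise. Take $k\ge16\log(1/p)$ and $\tau=\sqrt{4\log(1/p)/k}\le1/2$. Send $Y=\sqrt{P_T}X\Theta$, where the key $\Theta$ is uniform on the unit sphere of $\R^k$. Output $p^{-1/2}\,\mathrm{sign}\langle U,\Theta\rangle$ if $|\langle U,\Theta\rangle|>\tau|U|$, and $0$ otherwise.

When $X=0$, the error probability is at most $2e^{-k\tau^2/2}=2p^2$. When $X\ne0$, an error requires $|\langle Z,\Theta\rangle|+\tau|Z|\ge\frac12\sqrt{P_T/p}$. If $Z$ is independent of $X$, Markov's inequality gives
\[
J\le2p+32p\big(1+4\log(1/p)\big)/S .
\]
For fixed $S$, this vanishes as $p\to0$, whereas $\Jl\ge(1\wedge S^{-1})/5$ by (\ref{pairbound}).
\end{remark}

\section{Implications of the Main Result}

The Assumption remains in force in this section. We first ask how much of the value is determined by second moments. Define
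\[
\Lambda(S)\triangleq\sum_{j\ge1}\lambda_j\Big(1\wedge\frac jS\Big).
\]

\begin{theorem}\label{cov}
Under the Assumption, $\Ju\le C\Lambda(S)$ for every source. If the source is log-concave, then $\Jl\asymp\Ju\asymp\Lambda(S)$.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, it suffices to compare $\Gamma$ with $\Lambda$.

\emph{Upper bound.} Let $x^{(i)}$ collect the coordinates $2^i\le j<2^{i+1}$ of $x$. Fix $n\ge0$ and the gain $b$. Quantize $x^{(i)}$ to $0$ for $i>n$. For $i\le n$, use the union, over $\varrho\in\{b,b/2,\dots,b/2^n\}$, of $2^{i-n}\varrho$-nets of the centered balls of radius $\varrho$. Each net needs at most $(3\cdot2^{n-i})^{2^i}$ points. The product codebook, with $0$ adjoined, has rate at most
\[
1+\sum_{i=0}^n\big(\log_2(n+1)+2^i(n-i+2)\big)\le9\cdot2^n .
\]
For $i\le n$, the error in $x^{(i)}$ is at most $2^{i-n}\max\{2|x^{(i)}|,2^{-n}b\}$. Therefore
\[
Q(9\cdot2^n)\le10\sum_j\lambda_j\,(1\wedge j^24^{-n}).
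\]
Since $Q$ is nonincreasing and at most $\sigma_X^2$, we get $Q(R)\le C\sum_j\lambda_j(1\wedge j^2R^{-2})$ for all $R>0$. Now $\int_0^S(1\wedge j^2R^{-2})\,dR\le2(S\wedge j)$, so $\Gamma\le C\Lambda$.

\emph{Lower bound.} Let $X$ be log-concave. By Theorem \ref{lc}(a) and the Paley--Zygmund and Markov inequalities, the event $\{\sigma_X/2\le|X|\le C\sigma_X\}$ has probability at least a universal $c_0>0$. On this event the gain takes at most $C$ values, so a codebook of rate $R$ uses at most $C2^R$ points.

Let $D\in\{1,2,4,\dots\}$ satisfy $D\ge R$ and $\lambda_{2D}>0$, and consider the coordinates $D<j\le2D$. By Theorem \ref{lc}(b), their joint density is at most $(C/\sqrt{\lambda_{2D}})^D$. They thus lie in any given ball of radius $\epsilon\sqrt{D\lambda_{2D}}$ with probability at most $(C\epsilon)^D$. For a small universal $\epsilon$, we have $C2^R(C\epsilon)^D\le c_0/2$. Hence these coordinates contribute at least $cD\lambda_{2D}$ to the quantization error.

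The groups of coordinates are disjoint, so their contributions add. Integrating over $R$,
\[
S\Gamma\ge c\sum_DD\lambda_{2D}(S\wedge D)\ge\frac c8\sum_{j\ge2}\lambda_j(S\wedge j),
\]
where the term $D$ is compared with the indices $2D\le j<4D$. The term $j=1$ is covered by (\ref{trivial}).
\end{proof}

\begin{remark}
For log-concave sources, delay buys at most a constant factor. Code $n$ independent copies of $X$ jointly, with $k$, $P_T$, $P_A$ and $\sigma_N^2$ multiplied by $n$. The Assumption and log-concavity are preserved. By Theorem \ref{cov}, the value per copy has order
\[
\sum_j\frac{\lambda_j}n\sum_{i=1}^n\Big(1\wedge\frac{(j-1)n+i}{nS}\Big).
\]
Since $ij\le(j-1)n+i\le nj$, this lies between $\Lambda(S)/2$ and $\Lambda(S)$ for every $n$.
\end{remark}

We can now say how far the jammer is from forcing linearity. Let $J_L$ be the upper value when $g_T$ and $h$ must be bounded linear maps for each value of the key.

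\begin{theorem}\label{price}
Let the Assumption hold and let $S\ge1$. Put $d=m\wedge\lfloor S\rfloor$ and $H_d=\sum_{j\le d}1/j$.
\begin{enumerate}
\item[(a)] Every log-concave source has $J_L\le CH_d\,\Jl$. For the Gaussian source with $\lambda_j=j^{-2}$, $j\le m$, white Gaussian jamming forces $J\ge cH_d\,\Ju$ on every randomized linear transmitter, with any receiver.
\item[(b)] Every source has $J_L\le10d\,\Jl$, and some source has $J_L\ge cd\,\Ju$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the upper bounds. For (a), take $\kappa_j=S/(jH_d)$ for $j\le d$ in (\ref{linear}). This gives $J_L\le2H_d\Lambda(S)$, and Theorem \ref{cov} applies. For (b), if $d=m$, take $\kappa_j=S/m$. If $d<m$, take $\hat X=0$ and use $S\le2d$. In both cases $J_L\le2d\sigma_X^2/S$, and (\ref{pairbound}) applies.

For the lower bounds, let $Z=\sqrt{P_A/k}\,G$ and $Y=A(K)X$. The numbers $\kappa_j=k\lambda_j\E|A(K)e_j|^2/P_A$ sum to at most $S$. Suppose that $X$ is Gaussian. Reveal $N$ and all coordinates but the $j$th to the receiver, which leaves a scalar Gaussian estimation problem. By Jensen's inequality over $K$, the error in coordinate $j$ is at least $\lambda_j/(1+\kappa_j)$. The Cauchy--Schwarz inequality and $d\le S$ then give
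\begin{equation}\label{linlow}
J\ge\sum_{j\le d}\frac{\lambda_j}{1+\kappa_j}\ge\frac1{2S}\Big(\sum_{j\le d}\sqrt{\lambda_j}\Big)^2 .
\end{equation}
If the receiver is also linear, the cost against this jammer depends on $X$ only through its covariance. In that case (\ref{linlow}) holds for every source.

For $\lambda_j=j^{-2}$, the right side of (\ref{linlow}) is $H_d^2/(2S)$, while $\Lambda(S)\le(H_d+2)/S$. With Theorem \ref{cov}, this proves (a).

For (b), let $X=\pm2^je_j$ with probability $4^{-j}/2$ each, for $1\le j\le d$, and let $X=0$ otherwise. Then $\lambda_1=\dots=\lambda_d=1$, so $J_L\ge d^2/(2S)$. At most two source values share a gain, so $Q(2)=0$ and $\Gamma\le2d/S$. Theorem \ref{main} completes the proof.
\end{proof}

\begin{remark}
Let $X$ be a Brownian path in $L^2[0,1]$, for which $\lambda_j\asymp j^{-2}$. For $P_A\ge\max\{P_T,\sigma_N^2\}$ and $S\ge2$, the same calculations give
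\[
\Jl\asymp\Ju\asymp\frac{\log S}S,\qquad J_L\asymp\frac{(\log S)^2}S .
\]
Thus even for a Gaussian source, the jammer cannot in general make linear mappings optimal within a constant factor.
\end{remark}

\section{The Remaining Cases}

Can the Assumption be removed? The lower bound (\ref{low}) always holds, but the upper bound needs both parts of it.

\subsection{Bandwidth Compression with a Weak Jammer}

Let $k<m<\infty$, $N=0$, and let $X$ be white Gaussian. Against white Gaussian jamming, Shannon's converse gives $J\ge\sigma_X^2(1+P_T/P_A)^{-k/m}$. The inequality $\Gamma\le C\Lambda$ was proved without the Assumption, and it gives $\Gamma\le Cm\sigma_X^2/S$. Hence $\Jl/\Gamma\to\infty$ as $P_T/P_A\to\infty$. The condition $k\ge m$ is therefore exactly what is needed for Theorem \ref{main} to hold for all sources in $\R^m$ at all power ratios.

\subsection{Dominant Channel Noise}

Suppose that $\sigma_N^2>P_A$ and that the second part of the Assumption holds. Raising the jammer's budget to $\sigma_N^2$ can only increase $\Ju$, and $S\Gamma(S)$ is nondecreasing in $S$. Theorem \ref{main} thus gives
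\[
c\,\Gamma(S)\le\Jl\le\Ju\le C\,\Gamma\Big(\frac{kP_T}{\sigma_N^2}\Big)\le C\,\frac{\sigma_N^2}{P_A}\,\Gamma(S).
\]
Some dependence on $\sigma_N^2/P_A$ is unavoidable. In the scalar Gaussian game, $\Gamma(S)\to0$ as $P_A\to0$, while $D_L$ stays bounded away from zero.

\section{Discussion}

We determined the value of the zero-delay jamming game, up to universal constants, for every source of finite variance. The result requires that the channel noise be no stronger than the jammer, and that either $k\ge m$ or $P_A\ge P_T$. The governing quantity is the whole area under the quantization curve up to rate $kP_T/P_A$, because a jammer with an average power budget can attack every resolution of the source at once. Linear codes are order-optimal for scalar sources, but their loss can grow without bound with the dimension.

These results do not give exact saddle points, and the constants in Theorem \ref{main} are large and have not been optimized. The best constant in Theorem \ref{scalar} lies between $4/9$ and $1/2$ and remains to be found. The order of the value in the two regimes of Section VII is also open for general sources.

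\end{document}
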